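# Local Minimum-Cost Multicommodity Flow in Rounds Nearly Linear in Path Length and 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic local algorithm for approximate minimum-cost multicommodity flow in a synchronous network with $n$ nodes, $m$ edges and $k$ commodities. Suppose that the nodes know the demands, as well as bounds $B$ and $L$ such that some feasible flow costs at most $B$ and routes each commodity over at most $L$ edges on average. (One may always take $L=n-1$.) Then in
$$O\big(L\,\epsilon^{-1}\log(2m/L)\,\log(2k/\delta)\big)$$
communication rounds the algorithm finds a flow that meets a $(1-\epsilon)$-fraction of every demand at cost at most $(1+\delta)B$. In each round an edge carries $O(k)$ short numbers. Edges may be directed or undirected.

The local algorithm of Kamath, Palmon and Plotkin takes $m^2\epsilon^{-2}\delta^{-2}$ rounds, up to logarithmic factors. We show that every deterministic algorithm needs $\Omega(L\epsilon^{-1}\log m)$ rounds in the worst case, even without costs and with unbounded messages. In terms of these parameters our bound is therefore optimal up to the factor $\log(2k/\delta)$.

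A variant runs forever and is self-stabilizing. Once the network stops changing, and provided that $L$ and $B$ are still valid, it recovers a preflow of small excess and cost at most $(1+\delta)B$ from any state. This takes one more logarithmic factor in time.

## 1 Introduction

In the multicommodity flow problem, several commodities share the edges of a capacitated network, and each has a demand to be carried from its source to its sink. We consider the concurrent version with costs. Every commodity, however small its demand, must receive a $(1-\epsilon)$-fraction of it, and the total cost must stay close to a budget $B$. We look for a *local* algorithm, in which each node keeps a few numbers per commodity and incident edge and updates them from the numbers of its neighbors.

Kamath, Palmon and Plotkin [15] gave such an algorithm. It takes $O(m^2\epsilon^{-2}\log n)$ rounds without costs. With costs it takes $O(m^2\epsilon^{-2}\delta^{-2}\log(nCU)\log^2(n\delta^{-1}))$ rounds to reach cost $(1+\delta)B$, where $C$ and $U$ are the largest cost and capacity. It also recovers from edge failures without a global reset.

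In this paper we assume that there is a feasible flow of cost at most $B$ in which the average path of each commodity has at most $L$ edges, and that $L$ and $B$ are known. We prove the following.

- The problem can be solved in $O(L\epsilon^{-1}\log(2m/L)\log(2k/\delta))$ rounds (Theorem 4.1). Without costs, put $\delta=1$ (Theorem 3.5). Since $L=n-1$ is always valid, this replaces $m^2\epsilon^{-2}\delta^{-2}$ by $n\epsilon^{-1}$, up to logarithms, and removes the dependence on $C$ and $U$.
- With one more logarithmic factor, the algorithm can be made to converge from an arbitrary state, and hence after any sequence of failures (Theorem 5.1). It needs no common round counter.
- No deterministic algorithm takes $o(L\epsilon^{-1}\log m)$ rounds on all instances (Theorem 7.1). The hard networks have many more than $L$ nodes, so we do not claim that the bound $n\epsilon^{-1}$ is tight.

As in [15], the main loop stores $O(k)$ numbers per edge and produces a preflow with small excesses. For the first result we also show how to remove the excesses locally, within the same bound on rounds. That last step uses a record of the run, and hence more memory.

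Local algorithms for this problem were introduced by Awerbuch and Leighton [4]. Their second algorithm [5] takes $O^*(mL)$ rounds for fixed $\epsilon$ and does not treat costs. (The notation $O^*$ hides logarithmic factors. In the earlier work, $L$ bounds the longest flow path.) Awerbuch, Khandekar and Rao [3] and Awerbuch and Khandekar [2] converge in $L\cdot\mathrm{poly}(\epsilon^{-1}\log m)$ steps. In one step of their model a commodity inspects and changes whole paths, so a direct simulation by messages is at least quadratic in $L$. Haeupler, Hershkowitz and Saranurak [13] compute length-constrained maximum flows, with strong integrality properties, in $O^*(L^{17}\epsilon^{-9})$ rounds. The method of Li and Saranurak [16] uses $O(\epsilon^{-2}\log n)$ iterations on unit-capacity graphs, but it may leave excess $\epsilon\deg(v)$ at every node $v$. The backpressure algorithm of Yu and Neely [19] has error $O(1/T)$ after $T$ rounds, with constants that depend on the degrees and on the Euclidean norms of optimal primal and dual solutions. Bernstein, Gupta and Wang [7] solve explicitly given mixed packing-covering programs in polylogarithmically many rounds, but the path formulation of our problem has exponential size. We know of no earlier local algorithm for concurrent flow whose number of rounds is nearly linear in both $L$ and $\epsilon^{-1}$.

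Algorithms that build global structures are not directly comparable to ours, and can be faster when $L$ is large. Examples are the distributed single-commodity algorithm of Ghaffari et al. [12] and the parallel multicommodity algorithm of Haeupler et al. [14], both for undirected graphs, and the sequential algorithm of Chen, Graur and Sidford [9].

Our algorithm moves flow between queues, as in [4, 5]. Each arc has a weight, which is roughly its current rate. The *height* of a queue is determined by its size divided by the total weight around its node. Rates are multiplied by a factor exponential in the height difference. The heights are computed from the queues predicted for the next iteration, a device used in [19]. The potential function for this process is a dual form of Sherman's area-convex regularizer [18], and its one-step analysis is in the spirit of [10, 18].

These ingredients control only a weighted sum of the amounts that the commodities fail to deliver. The main new step turns this into a bound for each commodity, and for the cost, without any global computation. When a sink has missed about $L\log m$ iterations' worth of its demand, its commodity *starts again with twice the priority*. The news spreads one edge per iteration while the algorithm keeps running. Doubling is the usual multiplicative weights idea [1]. Our point is that the flow abandoned at a restart holds enough potential to pay for that restart, so that no commodity restarts more than $O(\log(2k/\delta))$ times.

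## 2 Preliminaries and Definitions

The network $G=(V,E)$ has $n$ nodes and at most $m$ edges, where $m\ge n-1$. Isolated nodes are ignored. An edge $e$ has capacity $u(e)\ge0$ and cost $c(e)\ge0$. A directed edge consists of one arc, and an undirected edge of two opposite arcs. An arc $a$ goes from its tail $a^-$ to its head $a^+$, and belongs to the edge $e(a)$. For a function $x$ on the arcs, let
$$\mathrm{net}_v(x)=\sum_{a^+=v}x_a-\sum_{a^-=v}x_a .$$

Commodity $i$ has source $s_i$, sink $t_i\ne s_i$ and demand $d_i>0$. Let $b_i$ equal $1$ at $s_i$, $-1$ at $t_i$, and $0$ elsewhere. A *preflow* $f$ consists of numbers $f_i(a)\ge0$ whose sum over all commodities and over the arcs of $e$ is at most $u(e)$, for every edge $e$. Its cost is $\sum_{i,a}c(e(a))f_i(a)$, and its *excesses* are
$$\mathrm{Ex}_i(f,v)=d_ib_i(v)+\mathrm{net}_v(f_i).$$
It is a *feasible flow* if all excesses vanish.

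We call $f$ an *$\epsilon$-preflow* if, for every $i$,
$$\mathrm{Ex}_i(f,v)\ge0\quad(v\ne t_i),\qquad \mathrm{Ex}_i(f,t_i)\ge-\epsilon d_i .$$
The excesses of a commodity sum to zero, so this implies $\sum_v|\mathrm{Ex}_i(f,v)|\le2\epsilon d_i$. A flow that obeys the capacities and ships exactly $(1-\epsilon)d_i$ of each commodity is an $\epsilon$-preflow. Throughout, $0<\epsilon,\delta\le1$.

A feasible flow has *length at most $L$* if $\sum_af_i(a)\le Ld_i$ for all $i$. Cancelling cycles increases neither length nor cost, and leaves a flow of length at most $n-1$. We therefore assume $1\le L\le m$, and write $f^*$ for a feasible flow of length at most $L$ in which no commodity has a cycle. Then $f_i^*(a)\le d_i$, and $s_i$ is within distance $L$ of $t_i$.

Computation proceeds in synchronous rounds, and messages travel both ways on every edge. A node knows the capacities and costs of its edges, and for which commodities it is a terminal. It also knows $m,k,L,\epsilon$, the demands and, when there are costs, $B$ and $\delta$. Arithmetic is exact until Section 6.

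We use the constants
$$\eta=\frac1{32},\qquad \xi=\frac{L}{2m},\qquad \Lambda=\ln\frac{2}{\xi},\qquad H=\lceil70L\Lambda\rceil .$$
Note that $\xi\le1/2$, $\sum_a\xi\le L$ and $\Lambda\ge\ln4$.

Let $\mathrm{clip}(x)$ be the point of $[0,1]$ nearest to $x$. For $W>0$ define
$$\psi(z)=z+\frac{z^2}{2},\qquad \phi(W,q)=\max_{0\le z\le1}\big(zq-W\psi(z)\big).$$
The maximum is attained at the *height* $h(W,q)=\mathrm{clip}(q/W-1)$. The function $\phi$ is nonnegative, nondecreasing in $q$, and zero for $q\le W$. For $q\ge0$ it satisfies $q-\frac32W\le\phi(W,q)\le q$. By strong concavity,
$$zq-W\psi(z)\le\phi(W,q)-\frac W2\big(z-h(W,q)\big)^2\qquad(0\le z\le1).\tag{1}$$

## 3 The Flow Without Costs

We include the costs in the algorithm and in the lemmas, since Section 4 uses them unchanged. The algorithm has a parameter $\pi>0$. Without costs its value does not matter, and we take $\pi=1$.

**The Algorithm.** Amounts of commodity $i$ are measured in units of $d_i$, and we omit the index $i$ where possible. For each commodity, node $v$ stores a *level*, a *queue* $q_v$, and a copy of a *weight* $w_a$ for each incident arc. The sink also stores a counter. Initially all weights are $\xi$ and everything else is $0$. Put
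$$W_v=\mathbf 1_{v=s}+\sum_{a\ni v}w_a .$$
An iteration has four steps, each using one round. All commodities are processed together.

1. *Levels.* If its counter is at least $4H$, the sink raises its level by one and clears the counter. Every node then announces its level, and adopts the largest among its own and those of its neighbors. A node whose level has changed *resets*: it discards its queue and sets its copies of the weights to $\xi$. An arc is *active* if its ends now have the same level $j$, and its *priority* is then $p=\pi2^j$.

2. *Prediction.* Every node announces its new level and $h_v=h(W_v,q_v)$. On each active arc put
$$\mu_a=1-\eta\big(\psi(h_{a^-})+\psi(h_{a^+})\big),\qquad \hat x_a=\mu_aw_a-\xi .$$
On inactive arcs put $\hat x_a=0$. Node $v$ computes $\hat q_v=q_v+b(v)+\mathrm{net}_v(\hat x)$ and $z_v=h(W_v,\hat q_v)$.

3. *Rates.* Every node announces $z_v$. For each active arc $a$ of an edge $e$, both ends compute
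$$g_a=z_{a^-}-z_{a^+}-\frac{d_i}{p}\big(c(e)+\lambda_e\big),\qquad x_a=\mathrm{clip}\big(\mu_aw_a\exp(\eta g_a)-\xi\big),\tag{2}$$
and replace $w_a$ by $w'_a=(x_a+\xi)/\mu_a$. An inactive arc has $x_a=0$ and keeps its weight. The *price* $\lambda_e$ is common to all commodities. It is the least nonnegative number for which the load $\sum_i\sum_{a:e(a)=e}d_ix_{i,a}$ is at most $u(e)$.

4. *Transfer.* Each node has a request to send $x_a$ along each outgoing arc $a$. The sink has a further request to absorb one unit. Requests are served in a fixed order until all are met or the queue is empty. Afterwards each node adds what it has received to its queue, and the source adds one new unit. The unserved part of the request to absorb is the *shortfall* of the iteration. The sink adds it to its counter.

The load of $e$ is a continuous nonincreasing function of $\lambda_e$ that vanishes for large $\lambda_e$. So the price exists, and the load equals $u(e)$ whenever $\lambda_e>0$.

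After $T$ iterations the output $f_i(a)$ is $d_i/T$ times the total amount of commodity $i$ actually sent along $a$. This is a preflow.

**Analysis of the algorithm.** A *generation* is a pair consisting of a commodity $i$ and a level $j$ reached by its sink. Its priority is $p=\pi2^j$. A node is *present* in the generation during the iterations in which it has level $j$ after Step 1. These iterations are consecutive. The generation is *current* while the sink is present. No node ever has a higher level than the sink.

We give each generation its own variables on the whole network. Its $q_v$ is $0$ before $v$ is present, is the queue of $v$ while $v$ is present, and keeps its last value afterwards. Thus discarded flow still counts. Likewise, its $w_a$ starts at $\xi$ and changes only when $a$ is active in this generation, that is, when both ends are present. The copies held by present nodes agree with these weights. We put $z_v=0$ at absent nodes and $x_a=0$ on inactive arcs, and define $g_a$ on all arcs by (2).

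The potential of a generation is
$$\Phi=\frac1\eta\sum_a(w_a-\xi)+\sum_v\phi(W_v,q_v).$$
It is initially zero. Write $\theta_a=\ln(w_a/\xi)$ and $Q=\sum_vq_v$. A prime denotes a value after an iteration, and $\Delta$ denotes the change during it.

**Lemma 3.1** Always $\xi\le w_a\le2$, and hence $0\le\theta_a\le\Lambda$. On an active arc, $w'_a\le\frac{32}{29}w_a$, and
$$(x_a-y)(\Delta\theta_a-\eta g_a)\le0\qquad\text{for all }y\in[0,1].\tag{3}$$

*Proof:* Since $0\le\psi\le\frac32$ on $[0,1]$, we have $\frac{29}{32}\le\mu_a\le1$. Hence $\xi\le w'_a\le\frac{32}{29}\cdot\frac32<2$.

If $x_a=0$, then $w'_a=\xi/\mu_a\le\frac{32}{29}w_a$. If $x_a>0$, then $w'_a\le w_a\exp(\eta g_a)\le\frac{32}{29}w_a$, because $g_a\le1$.

Let $\tilde x$ be the argument of clip in (2). Then $\Delta\theta_a-\eta g_a=\ln\frac{x_a+\xi}{\tilde x+\xi}$ has the sign of $x_a-\tilde x$. It is positive only if $x_a=0$, and negative only if $x_a=1$. This gives (3). ∎

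Since $\sum_vW_v=1+2\sum_aw_a$, we obtain
$$\Phi\ \ge\ Q-\tfrac32+29\sum_a(w_a-\xi)-3\sum_a\xi\ \ge\ Q-4.5L.\tag{4}$$

The next bound has no second-order error term, although the step size $\eta$ is a constant.

**Lemma 3.2** For every generation and every iteration,
$$\Delta\Phi\le\frac1\eta\sum_a(x_a+\xi)\Delta\theta_a+z_s-z_t-\sum_ax_a(z_{a^-}-z_{a^+}).$$

*Proof:* The terms of absent nodes do not change. Fix a present node $v$ and drop its subscript. Put
$$q^\circ=q+b(v)+\mathrm{net}_v(x),\qquad I=\mathbf 1_{v=s}+\sum_{a^+=v}x_a .$$
If $v$ serves all its requests, then $q'\le q^\circ$. Otherwise it empties its queue, so $q'\le I\le W'$ and $\phi(W',q')=0$. In both cases $\phi(W',q')\le\phi(W',q^\circ)$.

Let $\zeta=h(W',q^\circ)$. The definition of $\phi$ and two applications of (1) give
$$\begin{aligned}
\phi(W',q^\circ)&=\big[\zeta\hat q-W\psi(\zeta)\big]+\zeta(q^\circ-\hat q)-\psi(\zeta)\Delta W,\\
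\zeta\hat q-W\psi(\zeta)&\le z\hat q-W\psi(z)-\tfrac W2(\zeta-z)^2,\\
z\hat q-W\psi(z)&\le\phi(W,q)+z(\hat q-q)-\tfrac W2(z-h)^2 .
\end{aligned}$$
Adding these, we get $\Delta\phi\le z(q^\circ-q)-\psi(h)\Delta W+\mathcal E$, where
$$\mathcal E=(\zeta-z)(q^\circ-\hat q)-\big(\psi(\zeta)-\psi(h)\big)\Delta W-\tfrac W2(\zeta-z)^2-\tfrac W2(z-h)^2 .$$

Let $S=\sum_{a\ni v}|\Delta w_a|$. On active arcs $x_a-\hat x_a=\mu_a\Delta w_a$, so $|q^\circ-\hat q|\le S$. Also $|\Delta W|\le S$, and $\psi$ is $2$-Lipschitz on $[0,1]$. Therefore
$$\mathcal E\le3S|\zeta-z|+2S|z-h|-\tfrac W2(\zeta-z)^2-\tfrac W2(z-h)^2\le\frac{13S^2}{2W}.$$
By the Cauchy–Schwarz inequality, $S^2\le W\sum_{a\ni v}(\Delta w_a)^2/w_a$. Thus
$$\Delta\phi\le z(q^\circ-q)-\psi(h)\Delta W+\frac{13}2\sum_{a\ni v}\frac{(\Delta w_a)^2}{w_a}.\tag{5}$$

Sum (5) over the present nodes and add $\eta^{-1}\sum_a\Delta w_a$. By the definition of $\mu_a$,
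$$\Delta\Phi\le\sum_{a\text{ active}}\left[\frac{\mu_a}{\eta}\Delta w_a+13\frac{(\Delta w_a)^2}{w_a}\right]+z_s-z_t-\sum_ax_a(z_{a^-}-z_{a^+}).$$
Taylor's theorem for $w\ln w$, together with Lemma 3.1, gives
$$w'_a\Delta\theta_a-\Delta w_a\ge\frac{(\Delta w_a)^2}{2\max(w_a,w'_a)}\ge\frac{29}{64}\cdot\frac{(\Delta w_a)^2}{w_a}.$$
Since $\mu_a/\eta\ge29$ and $29^2/64>13$, each bracket is at most $\eta^{-1}\mu_aw'_a\Delta\theta_a=\eta^{-1}(x_a+\xi)\Delta\theta_a$. ∎

We now compare a generation with $f^*$. Put $y_a=f_i^*(a)/d_i$ while the generation is current, and $y_a=0$ at all other times. For iteration $\tau$ define
$$R_\tau=d_i\sum_a\big(c(e(a))+\lambda_{e(a)}\big)(y_a-x_a).$$
Let $\sigma$ be the total shortfall so far in the iterations in which the generation was current. Always $\sigma<4H+1$, and $\sigma\ge4H$ once the sink has raised its level.

**Lemma 3.3** After any number of iterations, every generation satisfies $p(\sigma-H)\le\sum_\tau R_\tau$.

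*Proof:* We first show that (3), with $y=y_a$, also holds on inactive arcs. There $x_a=\Delta\theta_a=0$, so it suffices to show that $z_{a^-}=0$, and hence $g_a\le0$, while the generation is current.

This is clear if the tail $v=a^-$ is absent. Otherwise the head is absent, so its level is below $j$. Then $v$ announced a level below $j$ in Step 1, and has just reset. Its queue is empty, and $-\xi\le\hat x\le0$ on all its arcs. Hence $\hat q_v\le W_v$ and $z_v=0$.

Thus $(x_a+\xi)\Delta\theta_a\le(y_a+\xi)\Delta\theta_a+\eta(x_a-y_a)g_a$ on every arc. Substitute this in Lemma 3.2. While the generation is current, conservation of $f^*$ gives $\sum_ay_a(z_{a^-}-z_{a^+})=z_s-z_t$. We get
$$\Delta\Phi\le\frac1\eta\sum_a(y_a+\xi)\Delta\theta_a+\iota_\tau+\frac{R_\tau}{p},\tag{6}$$
where $\iota_\tau=1$ if the source is present but the generation is no longer current, and $\iota_\tau=0$ otherwise.

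A new level reaches the source within $L$ iterations. So the source misses at most $L$ of the current iterations, and $\sum_\tau\iota_\tau\le L$. Since $Q$ is the amount added by the source minus the amount absorbed by the sink, at all times
$$\sigma-L\le Q\le\sigma+L.\tag{7}$$

Sum (6) over the iterations. The terms $y_a\Delta\theta_a$ telescope over the current iterations, and the terms $\xi\Delta\theta_a$ over all iterations. Together they contribute at most $2L\Lambda/\eta=64L\Lambda$. By (4) and (7),
$$\sigma-5.5L\le\Phi\le64L\Lambda+L+\frac1p\sum_\tau R_\tau .$$
Finally, $64L\Lambda+6.5L\le H-1$, because $\Lambda\ge\ln4$. ∎

**Lemma 3.4** Let $C_\tau=\sum_{i,a}c(e(a))d_ix_{i,a}$ be the cost of the rates in iteration $\tau$, and let $J_i$ be the level of $t_i$ after $T$ iterations. Then
$$\pi H\sum_i\big(2^{J_i+1}-3\big)\le T\cdot\mathrm{cost}(f^*)-\sum_{\tau\le T}C_\tau .$$

*Proof:* In any iteration each commodity has exactly one current generation, and each of its rates belongs to at most one generation. On an edge with $\lambda_e>0$ the rates have load $u(e)$, which is at least the load of $f^*$. Hence
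$$\sum_{\text{generations}}R_\tau\le\mathrm{cost}(f^*)-C_\tau.\tag{8}$$
Now sum Lemma 3.3 over all generations. Those of commodity $i$ contribute at least
$$\sum_{j<J_i}3\pi H2^j-\pi H2^{J_i}=\pi H\big(2^{J_i+1}-3\big)$$
to the left side. ∎

**Theorem 3.5** Suppose that there are no costs and that a feasible flow of length at most $L$ exists. However long the algorithm runs, the total shortfall of each commodity is at most $(4H+1)\log_2(k+2)$. In particular, the output is an $\epsilon$-preflow after $O(L\epsilon^{-1}\log(2m/L)\log(2k))$ rounds.

*Proof:* By Lemma 3.4, $\sum_i(2^{J_i+1}-3)\le0$. Each term is at least $-1$, so $2^{J_i+1}\le k+2$ for all $i$. Commodity $i$ has $J_i+1$ generations, each with shortfall below $4H+1$. This proves the first claim.

For $v\ne t_i$, the excess of the output is $d_i/T$ times the amount queued or discarded at $v$, so it is nonnegative. At $t_i$ the excess is at least $-d_i/T$ times the total shortfall. So $T\ge(4H+1)\epsilon^{-1}\log_2(k+2)$ iterations suffice. ∎

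It remains to remove the excesses.

**Theorem 3.6** Suppose that the nodes record the amounts sent, received and absorbed in each of the $T$ iterations. In $T$ more rounds they can find a flow, nowhere larger than the output, that obeys conservation exactly and ships $d_i/T$ times the total amount absorbed by $t_i$.

*Proof:* Fix a commodity. The *arrivals* of a node are the amounts it receives or adds as the source. Its *departures* are the amounts it sends or absorbs. Let $M_\tau(v)$ be its arrivals minus its departures in iterations $1,\dots,\tau$. By Step 4, its departures in iteration $\tau$ are at most $M_{\tau-1}(v)$.

Each node holds a debt, initially zero. For $\tau=T,\dots,1$ it does the following. It marks as much of its arrivals of iteration $\tau$ as possible, up to its debt, and lowers the debt by that amount. It tells the senders which amounts were marked. It then adds to the debt its own marked departures of iteration $\tau$, where absorbed amounts are always marked.

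Suppose that the debt is at most $M_\tau(v)$ before this step. After the lowering it is at most $M_{\tau-1}(v)$ minus the departures of iteration $\tau$, since that difference is nonnegative. After the addition it is at most $M_{\tau-1}(v)$. By induction all debts end at zero. So marked arrivals equal marked departures at every node, and the marked amounts, multiplied by $d_i/T$, form the required flow. ∎

## 4 Flow With Costs

With costs, $\pi$ sets the initial value of delivering flow relative to saving cost. We make it small. A commodity that needs expensive edges then doubles its priority until it can afford them.

**Theorem 4.1** Suppose that there is a feasible flow $f^*$ of length at most $L$ and cost at most $B$, where $B>0$. Run the algorithm for $T$ iterations, where
$$T=\left\lceil\frac{4H+1}{\epsilon}\log_2\frac{4k}{\delta}\right\rceil,\qquad \pi=\frac{\delta BT}{kH}.$$
The output is an $\epsilon$-preflow of cost at most $\mathrm{cost}(f^*)+\delta B$. With Theorem 3.6, this gives a flow that meets a $(1-\epsilon)$-fraction of every demand at cost at most $(1+\delta)B$, in $O(L\epsilon^{-1}\log(2m/L)\log(2k/\delta))$ rounds.

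*Proof:* The left side in Lemma 3.4 is at least $-\pi Hk=-\delta BT$. The amounts sent never exceed the rates, so the output costs at most
$$\frac1T\sum_\tau C_\tau\le\mathrm{cost}(f^*)+\delta B .$$
The right side in Lemma 3.4 is at most $TB$, so $\sum_i(2^{J_i+1}-3)\le k/\delta$. Hence $2^{J_i+1}\le k+2+k/\delta\le4k/\delta$. The total shortfall of each commodity is therefore at most $(4H+1)\log_2(4k/\delta)\le\epsilon T$, and we conclude as in Theorem 3.5. ∎

**Remark:** The number of rounds is only logarithmic in $\delta^{-1}$. Taking $\delta=\epsilon$ and dividing the flow by $1+\epsilon$ meets a $(1-2\epsilon)$-fraction of every demand without exceeding the budget. Also, no search for the best budget is needed. If $B$ may overestimate $\mathrm{cost}(f^*)$ by a factor $\kappa$, it suffices to replace $\delta$ by $\delta/\kappa$.

## 5 Recovery From Failures

To run forever, the algorithm must forget old flow and old priorities. We let each sink restart from level zero periodically, on its own schedule, and we output a moving average. In this section put
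$$J=\left\lceil\log_2\frac{100k}{\delta}\right\rceil,\qquad T=\left\lceil\frac{20HJ}{\epsilon}\right\rceil,\qquad \beta=\frac1{10T},\qquad \pi=\frac{\delta B}{44\beta kH}.$$
Without costs, take $B=\delta=1$. We make four changes.

(a) A level becomes a *label* $(r,j)$, where $r\in\{0,\dots,T\}$ is a remaining lifetime. Step 1 begins by lowering every positive $r$ by one. If the sink now has $r=0$, it takes the label $(T,0)$ and clears its counter, which starts an *epoch*. Otherwise it applies the old rule for raising $j$. Every node except the sink then adopts the lexicographically largest label among its own and those of its neighbors. Any change of label other than the countdown causes a reset. A node with $r=0$ empties its queue and handles no flow of the commodity. An arc is active if its ends have the same label and $r>0$.

(b) The priority is $\pi2^{\min(j,J)}$, and $4/T$ is subtracted from every $g_a$.

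(c) A stored value outside its range, such as a weight outside $[\xi,2]$, is replaced by its initial value. In Step 2 the tail of each active arc also sends its copy of the weight, and the head adopts it. Thus the ends of an edge always compute the same price and rates.

(d) One end of each edge stores the output $f$ on that edge. It clears these values if they violate the capacity or the bounds $0\le f_i(a)\le d_i$. After iteration $\tau$ it replaces $f$ by $(1-\beta)f+\beta F^\tau$, where $F^\tau$ is the preflow sent in that iteration, in the original units.

**Theorem 5.1** Suppose that from some moment on the network does not change, and has a feasible flow of length at most $L$ and cost at most $B$. Let the variables at that moment be arbitrary. Then after
$$O\left(T\log\frac{mkT(2+CU/B)}{\delta}\right)$$
further rounds, and at all later times, $f$ is a preflow of cost at most $(1+\delta)B$ with $\sum_v|\mathrm{Ex}_i(f,v)|\le\epsilon d_i$ for every $i$.

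*Proof:* Number the iterations after that moment from $1$. We use the words epoch and generation only for those started by rule (a) from iteration $1$ on. A generation is now specified by a commodity, an epoch and a level.

Any other label has $r\le T-\tau$ in iteration $\tau\le T$. It is thus smaller than the labels of generations, and has expired by iteration $T$. By then every sink has started an epoch. Nodes enter a generation by a reset, and a current generation has the largest label of its commodity. Hence Lemmas 3.1 and 3.2 and inequalities (4) and (7) hold as before. Inequality (6) holds with the extra term $\frac4T\sum_a(y_a-x_a)$ on the right.

Fix a time $N\ge T$, and put $\omega_\tau=(1-\beta)^{N-\tau}$ for $\tau\le N$. For an epoch, let $\omega^-$ and $\omega^+$ be the values of $\omega$ in its first iteration and in its last iteration up to $N$. Then $\omega^+\le\frac{10}9\omega^-$. Over the epochs of one commodity, $\sum\omega^-\le1/(1-\exp(-0.1))<11$. For a sequence $X$ that starts at zero we use the identity
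$$\sum_{\tau\le\tau_1}\omega_\tau\Delta X_\tau=\omega_{\tau_1}X_{\tau_1}-\sum_{\tau<\tau_1}(\omega_{\tau+1}-\omega_\tau)X_\tau.\tag{9}$$

*One generation.* Put $Z=\frac4T\sum_\tau\omega_\tau\sum_ax_a$. Multiply the modified inequality (6) by $\omega_\tau$ and sum over the epoch. Applying (9) to $\theta_a\in[0,\Lambda]$, we get
$$\sum_\tau\omega_\tau\Delta\Phi\le\omega^+(64L\Lambda+5L)-Z+\frac1p\sum_\tau\omega_\tau R_\tau .$$

To bound the left side from below, apply (9) to each part of $\Phi$. For $X=(w_a-\xi)/\eta$, apply it over the interval in which $a$ is active. There $X_\tau\le36x_a+3.6\xi$, since $w'_a\le\frac{32}{29}(x_a+\xi)$. Also $\omega_{\tau+1}-\omega_\tau\le\omega_\tau/(9T)$. So the subtracted terms, over all arcs, total at most $Z+0.4L\omega^+$. For $X=\sum_v\phi(W_v,q_v)$ we have $0\le X\le\sigma+L$ by (7), so the subtracted terms total at most $\omega^-(\sigma+L)/9$. All parts of $\Phi$ are nonnegative, and its final value is at least $\sigma-5.5L$. Thus
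$$\sum_\tau\omega_\tau\Delta\Phi\ge\omega^-(\sigma-5.5L)-Z-0.4L\omega^+-\tfrac19\omega^-(\sigma+L).$$
We have $5.5+\frac19+\frac{10}9(64\Lambda+5.4)\le80\Lambda$ and $80L\Lambda\le\frac87H$. The two bounds therefore give
$$p\,\omega^-\left(\tfrac89\sigma-\tfrac87H\right)\le\sum_\tau\omega_\tau R_\tau.\tag{10}$$

*All generations.* For an epoch, let $K$ be the smaller of $J$ and the highest level it has reached. The expression in parentheses in (10) is at least $-1.2H$ for its last generation, and at least $2.4H$ for the others. So the left sides for this epoch sum to at least
$$\pi H\omega^-\big(2.4(2^K-1)-1.2\cdot2^K\big)\ge\pi H\omega^-(2^K-3).$$

For $\tau\ge T$, inequality (8) holds. For $\tau<T$, the sum of the $R_\tau$ is at most $B+\sum_e\lambda_eu(e)$. A positive rate requires $\eta g_a>-\Lambda$, and hence $d_i\lambda_e\le(1+32\Lambda)p\le H\pi2^J$. Since an edge with positive price is full,
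$$\sum_e\lambda_eu(e)\le2mkH\pi2^J\le100mkTB .$$

Choose $N_0=O(T\log(mkT/\delta))$, with $N_0\ge T$, so that $100\beta mkT^2\omega_T\le\delta/4$ whenever $N\ge N_0$. Sum (10) over all generations and multiply by $\beta$. Since $22\beta k\pi H=\delta B/2$, for $N\ge N_0$ we obtain
$$\frac{\delta B}{44k}\sum_{\text{epochs}}\omega^-(2^K-1)+\beta\sum_{\tau=T}^{N}\omega_\tau C_\tau\le\left(1+\tfrac34\delta\right)B.\tag{11}$$

*Cost.* Every term on the left of (11) is nonnegative. The part of $f$ that dates from before iteration $T$ costs at most $\omega_TmCU$. This is at most $\delta B/4$ after the stated time, and the cost bound follows.

*Excess.* An epoch in progress at time $N$ has $\omega^-\ge0.9$. By (11) it satisfies $2^K\le1+86k/\delta<2^J$. This holds for every $N\ge N_0$, so from time $N_0$ on all sinks have level below $J$. Each epoch that is in progress at any such time therefore has total shortfall at most $5HJ$. By (7), the queues actually stored for a commodity total at most $J(4H+1+L)\le5HJ$ at all these times.

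Let $q_v^\tau$ be the queue of commodity $i$ actually stored at $v$ after iteration $\tau$, and let $\sigma_\tau$ be the shortfall of that iteration. Then
$$\mathrm{Ex}_i(F^\tau,v)/d_i\ge q_v^\tau-q_v^{\tau-1}-\mathbf 1_{v=t_i}\sigma_\tau .$$
The output at time $N$ is the convex combination $\omega_{N_0}f^{N_0}+\beta\sum_{\tau>N_0}\omega_\tau F^\tau$, where $f^{N_0}$ is the output at time $N_0$. We bound its total negative excess, in units of $d_i$, in three parts.

- The sum $\sum_{\tau>N_0}\omega_\tau(q_v^\tau-q_v^{\tau-1})$ is $q_v^N$ minus a convex combination of $q_v^{N_0},\dots,q_v^{N-1}$, with coefficients independent of $v$. So the queues contribute at most $5\beta HJ$.
- Since $\sum\omega^+\le13$ over the epochs of the commodity, the shortfalls contribute at most $65\beta HJ$.
- The old output contributes at most $\omega_{N_0}(2m+1)$, which is at most $0.15\epsilon$ after the stated time.

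As $70\beta HJ\le0.35\epsilon$, the total is at most $\epsilon/2$. The excesses sum to zero, so their absolute values sum to at most $\epsilon d_i$. ∎

## 6 Implementation of a Single Iteration

We now show that the algorithms of Sections 3 and 4 need neither exact prices nor long messages. Let $D$ be the ratio of the largest demand to the smallest. Without costs, read $\delta=1$.

**Theorem 6.1** For a run of $T$ iterations, Theorems 3.5, 3.6 and 4.1 remain true with messages of $O(k)$ numbers of $O(\log(2mT))$ bits each. An iteration takes $O(k\log(2kmDT/\delta))$ arithmetic operations and exponentials per edge.

*Proof:* Let $\rho$ be a power of two, about a sufficiently small constant times $1/(mT)$. Round $h_v$ and $z_v$ down to multiples of $\rho$ before they are used. Let $\lambda_e,x_a,w'_a$ be the exact results of Step 3 for these rounded heights.

As a function of $\lambda_e$, the rate $x_a$ is $(d_i/p)$-Lipschitz and vanishes for $\lambda_e\ge(1+32\Lambda)p/d_i$. By bisection, find a price that exceeds $\lambda_e$ by at most $\rho\min(p/d_i)$, and round the resulting rates down to multiples of $\rho$. These rates lie in $[x_a-2\rho,x_a]$, so they obey the capacities and cost at most $C_\tau$. Compute each new weight from its rounded rate, and round it down to $\xi$ plus a multiple of $\rho$. It lies in $[\max(\xi,w'_a-4\rho),w'_a]$. All queues and amounts sent are then multiples of $\rho$, which gives the bound on message length.

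In the analysis we keep the exact $x_a$ and $\lambda_e$, so (8) is unchanged. There are three sources of error in (6).

- Inequality (5) holds with the unrounded heights. Replacing them by the rounded ones changes it by $O(\rho\deg v)$. A zero height stays zero.
- The smaller rates raise the bound on $q'_v$ by $O(\rho\deg v)$, and $\phi$ is $1$-Lipschitz in $q$.
- Rounding the weights changes $\Phi$ by $O(\rho m)$. It changes each $\theta_a$ by at most $4\rho/\xi$, and hence the first sum in (6) by $O(L\rho/\xi)=O(\rho m)$.

Each generation thus accumulates an error of $O(\rho mT)\le1$. The last line of the proof of Lemma 3.3 leaves room for this, so all the conclusions stand.

In particular, priorities differ by a factor of at most $4k/\delta$. The bisection therefore takes $O(\log(2kmDT/\delta))$ steps of $O(k)$ operations each. ∎

## 7 A Lower Bound

The proof uses subdivided graphs of large girth, a method that goes back to Linial [17] and gives $\Omega(\epsilon^{-1}\log n)$ bounds for other problems in [6, 8]. We need the fact that, for infinitely many $N$, there is a connected $3$-regular graph on $N$ vertices with girth $\Omega(\log N)$ [11].

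**Theorem 7.1** Let $L\ge3$ be an odd integer and let $\epsilon\le1/4$. There are arbitrarily large undirected networks, with unit demands and no costs, that have the following property. A deterministic algorithm that outputs an $\epsilon$-preflow for all capacities admitting a feasible flow of length at most $L$ needs $\Omega(L\epsilon^{-1}\log m)$ rounds. This holds even if messages are unbounded and every node knows the whole instance except the capacities of the edges not incident to it.

*Proof:* Write $L=2\ell+1$ and $r=\lfloor1/(4\epsilon)\rfloor$. Take a $3$-regular graph as above, with $N\ge L/\epsilon$ vertices and girth $\gamma$. Replace each edge by a path of $r$ edges, and call the result $\Gamma$. It has $k=3rN/2$ edges and
$$k-\frac N2=k\left(1-\frac1{3r}\right)<(1-\epsilon)k$$
vertices.

Let $\Gamma'$ be $\Gamma$ with each edge replaced by a path of $2\ell$ edges. Its girth is $2\ell r\gamma$. The network consists of two copies of $\Gamma'$, with the two copies of each vertex of $\Gamma$ joined by an edge, called a *gate*. Each edge of $\Gamma$ defines a commodity, whose source and sink are the midpoints of its path in the first and second copy. We have $m=O(LrN)=O(N^2)$, so $\gamma=\Omega(\log m)$.

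In the *base instance* all capacities are $1$. This instance has no $\epsilon$-preflow. Indeed, summing excesses over the second copy shows that each commodity would send at least $1-\epsilon$ through the gates, and there are fewer than $(1-\epsilon)k$ gates.

Suppose that the algorithm stops within $R$ rounds, where $R+1+\ell<\ell r\gamma$. Fix a node $v$. Call a gate *near* if it has an end within distance $R+1$ of $v$, and *far* otherwise. Let $I_v$ be the base instance with the capacity of every far gate raised to $3$.

The vertices of the near gates induce a forest in $\Gamma$. Otherwise, identifying the two copies, we would find a cycle of $\Gamma'$ lying within distance $R+1+\ell$ of one vertex. The girth of $\Gamma'$ would then be at most $2(R+1+\ell)+1<2\ell r\gamma$.

Root this forest, and route the commodity of each forest edge through the gate of its child end. Route every other commodity through a far gate at one of its ends. Each near gate is used at most once and each far gate at most three times, and every path has $L$ edges. So the algorithm outputs an $\epsilon$-preflow on $I_v$.

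In $R$ rounds neither $v$ nor its neighbors can distinguish $I_v$ from the base instance. Hence, on the base instance, the output obeys the capacities of the edges at $v$ and the conditions on the excesses at $v$. This holds for every $v$, so the output is an $\epsilon$-preflow of the base instance, a contradiction. Therefore $R\ge\ell(r\gamma-1)-1=\Omega(L\epsilon^{-1}\log m)$. ∎
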